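# Global minimization of graph variation over the Stiefel manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph Fourier basis problem asks for $p$ orthonormal zero-mean signals of least total variation on a weighted graph. Smoothing, splitting and proximal methods address this nonsmooth problem by seeking stationary points over the Stiefel manifold. We determine how well it can be solved globally. A smoothing algorithm with a combinatorial correction step approximates the global minimum within an absolute constant in polynomial time, for every connected undirected graph and every $p$. For each fixed $p$ we give a polynomial-time approximation scheme. Unless $\mathrm P=\mathrm{NP}$, there is no such scheme when $p$ is part of the input, and no fully polynomial scheme even for $p=1$. The analysis also shows that the minimum equals, up to absolute constants, an isoperimetric sum over exactly $p+1$ disjoint sets.

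## 1. Introduction

Let $\mathcal G$ be a connected graph on $\mathcal V=\{1,\dots,N\}$ with weights $w_{uv}=w_{vu}\ge0$. The variation of a signal $x\in\mathbb R^N$ is
$$T(x):=\sum_{u<v}w_{uv}|x_u-x_v|.$$
For $1\le p\le N-1$, this paper concerns the global solution of
$$\nu_p:=\min\Big\{\sum_{j=1}^pT(z_j):\ Z=[z_1,\dots,z_p],\ Z^\top Z=I_p,\ Z^\top\mathbf 1=0\Big\}.\tag{1.1}$$
In an orthonormal basis of $\mathbf 1^\perp$, this is the minimization of a convex Lipschitz function composed with a linear map over a Stiefel manifold. It therefore belongs to the class studied by Zhu, Huang, Yang and Li [1].

### 1.1. Application to graph Fourier basis

If $T$ is replaced by the Laplacian quadratic form, (1.1) is solved by the $p$ lowest nonconstant Laplacian eigenvectors. Thus (1.1) asks for the $p$ lowest Fourier modes of total variation.

The case $p=N-1$ is the graph Fourier basis of Sardellitti, Barbarossa and Di Lorenzo [2], which is the motivating application in [1]. The case $p=1$ gives the first nonconstant vector of the $\ell_1$ Fourier basis of Yang, Qi, Huang and Huang [3]. Its later vectors are defined successively by
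$$\min\{T(x):\ U^\top x=0,\ \|x\|=1\},\tag{1.2}$$
where $U$ contains the earlier ones. It is pointed out in [3] that no effective algorithm for the global minimum of (1.2) is known.

The papers [1, 2] also allow directed weights, with variation $\sum_{u,v}w_{uv}(x_v-x_u)_+$. If in-degree and out-degree agree at every vertex, this equals $T$ for the weights $(w_{uv}+w_{vu})/2$. Our results cover these directed graphs as well.

### 1.2. Existing methods

Three lines of work bear on problem (1.1).

**Manifold optimization methods.** Splitting [4], manifold proximal gradient [5] and smoothing [1, 6] all apply to (1.1). Recent work on composite problems proves convergence of the whole sequence [7, 8], and improves the iteration complexity under an additional assumption [9]. These guarantees concern stationarity. A stationary point of (1.1) can exceed the minimum by a factor of order $\sqrt N$ (Section 5.2).

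**Spectral methods.** Higher-order Cheeger inequalities [10, 11] extract disjoint sparse cuts from Laplacian eigenvectors. The sharp form, due to Li [12], gives $k$ disjoint sets of conductance $O(\sqrt{\lambda_k\log(k+1)})$, where $\lambda_k$ is the $k$th normalized Laplacian eigenvalue. Both the square root and the logarithm are necessary there.

**Cut approximation methods.** For $p=1$, problem (1.1) is a cut problem whose denominator is $\sqrt{|A|(N-|A|)}$. Small-set expansion algorithms [13] yield an $O(\log N)$ approximation. Without the square root it is uniform sparsest cut, which has an $O(\sqrt{\log N})$ approximation [14] and, according to the preprint [15], is NP-hard to approximate within any constant. The closest precedent for our approximation scheme is due to Arora, Ge and Sinop [16]. They approximate sparsest cut within $1+\varepsilon$ on graphs whose small sets expand much better than the optimal cut.

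To our knowledge, no constant-factor algorithm for (1.1) on all graphs was known even for $p=1$.

### 1.3. Our contributions

We prove the following results.

1. A deterministic polynomial-time algorithm returns a feasible point of (1.1) of value at most $C_0\nu_p$. The constant $C_0$ is independent of $N$, $p$ and the weights (Theorem 4.3).
2. For fixed $p$ and $\varepsilon>0$, the ratio $1+\varepsilon$ is attainable in polynomial time. The same holds for (1.2) when $U$ has a fixed number of columns (Theorem 4.7).
3. Computing $\nu_1$ is strongly NP-hard. Approximating $\nu_p$ within some fixed factor $1+\varepsilon_0$ is NP-hard when $p$ is part of the input (Theorems 5.1 and 5.2).
4. Up to absolute constants, $\nu_p$ is the minimum of $\sum_i\operatorname{cut}(S_i)/\sqrt{|S_i|}$ over $p+1$ disjoint nonempty sets (Theorem 3.2).

We relax (1.1) to a concave minimization problem over a convex set of matrices and smooth its objective. Whenever the current value is far above the global minimum, either an eigenspace step or the insertion of a single indicator vector decreases it. Linear programming finds a suitable indicator, and a rounding procedure converts the final matrix into disjoint sets.

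Several ingredients are borrowed. Localization of an isotropic embedding is the approach of [10], and the greedy choice of balls is in the style of Mettu and Plaxton [17]. Indexing Lipschitz functions by the cardinality of balls comes from metric embeddings [18, 19]. Our spreading constraints are of the type used in [13]. Haar vectors on a merging tree appear in [3], and the sampling argument in Lemma 4.5 is Maurey's [20].

### 1.4. Notations

We write $\|\cdot\|$ for the Euclidean norm, $e_v$ for the coordinate vectors and $\chi_S:=\mathbf 1_S/\sqrt{|S|}$. The projector onto $\mathbf 1^\perp$ is $\Pi$. Let $W:=\sum_{u<v}w_{uv}$, and let $w_{\min}$ be the least positive weight.

For symmetric nonnegative weights $a$, the corresponding variation is $T_a$, the Laplacian is $L_a$, and $a(\partial S):=T_a(\mathbf 1_S)$. For a pseudometric $d$, we put $\langle a,d\rangle:=\sum_{u<v}a_{uv}d(u,v)$ and denote closed balls by $B(v,r)$. Finally,
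$$\phi(S):=\frac{w(\partial S)}{\sqrt{|S|}},\qquad h_k:=\min\Big\{\sum_{i=1}^k\phi(S_i):\ S_1,\dots,S_k\text{ disjoint and nonempty}\Big\}.$$

Algorithms are stated in exact arithmetic. An *operation* is an elementary real operation (including a square root), a symmetric eigendecomposition, or the solution of a linear or convex quadratic program of size polynomial in $N$. *Polynomial time* means a number of operations polynomial in $N$ and $\log(W/w_{\min})$.

### 1.5. Organization

Section 2 collects preliminaries. Section 3 develops two subroutines and the algorithm, and Section 4 proves the global guarantees. Section 5 contains the hardness results and examples. Section 6 concludes.

## 2. Preliminaries on graph variation

For $g\ge0$, the *level sets* $S_t:=\{v:g_v>t\}$, $t\ge0$, satisfy the coarea formulas
$$g=\int_0^\infty\mathbf 1_{S_t}\,dt,\qquad T_a(g)=\int_0^\infty a(\partial S_t)\,dt.\tag{2.1}$$
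Also $T_a(x)=T_a(x^+)+T_a(x^-)$, where $x^\pm$ are the positive and negative parts of $x$. For weights $a,b$, where $a$ defines a connected graph, let
$$\Theta(a,b):=\max_{\emptyset\ne A\subsetneq\mathcal V}\frac{b(\partial A)}{\sqrt{|A|}\,a(\partial A)}.\tag{2.2}$$

**Lemma 2.1.** (i) Every nonzero $g\ge0$ has a nonempty level set $S$ with $\phi(S)\le T(g)/\|g\|$.

(ii) For all $x$, we have $x^\top L_bx\le4\Theta(a,b)\|x\|T_a(x)$.

*Proof.* Item (i) follows from (2.1) and $\|g\|\le\int_0^\infty\sqrt{|S_t|}\,dt$.

For (ii), let $g\ge0$. Since $t\sqrt{|S_t|}\le\|g\|$,
$$g^\top L_bg\le\sum_{u<v}b_{uv}|g_u^2-g_v^2|=\int_0^\infty2t\,b(\partial S_t)\,dt\le2\Theta(a,b)\|g\|T_a(g).$$
Apply this to $x^+$ and $x^-$, and use $x^\top L_bx\le2(x^+)^\top L_bx^++2(x^-)^\top L_bx^-$. ∎

The next two lemmas produce feasible points.

**Lemma 2.2.** From disjoint nonempty sets $S_1,\dots,S_{p+1}$ one can construct, in polynomial time, a feasible point of (1.1) of value at most $7\sum_i\phi(S_i)$.

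*Proof.* As in Huffman coding, repeatedly merge the two smallest sets $A,A'$, and record
$$z=\sqrt{\frac{|A||A'|}{|A|+|A'|}}\Big(\frac{\mathbf 1_A}{|A|}-\frac{\mathbf 1_{A'}}{|A'|}\Big).$$
These $p$ unit vectors have zero sum, and each later vector is constant on the support of each earlier one. Hence they are orthonormal. Also $|z|\le|A|^{-1/2}$ on $A$, and likewise on $A'$.

Let $S_i=A_0\subset A_1\subset\cdots$ be the successive sets containing $S_i$. The set $A_{j+2}\setminus A_{j+1}$ contains a set that was passed over when $A_j$ was merged. Thus $|A_{j+2}|\ge2|A_j|$, which gives $\sum_j|A_j|^{-1/2}\le7|S_i|^{-1/2}$. Expand each recorded vector in the indicators $\mathbf 1_{S_i}$ and apply the triangle inequality for $T$. ∎

**Lemma 2.3.** Let $X=[x_1,\dots,x_p]$, and suppose that every row of $X^\top X-I$ has $\ell_1$ norm at most $\alpha<1$. Then $Z=X(X^\top X)^{-1/2}$ has orthonormal columns, and $\sum_jT(z_j)\le(1-\alpha)^{-1/2}\sum_jT(x_j)$.

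*Proof.* By the binomial series, the rows of $(X^\top X)^{-1/2}$ have $\ell_1$ norm at most $(1-\alpha)^{-1/2}$. Now use the triangle inequality. ∎

We relax the orthogonality constraint to
$$\mathcal F_k:=\{Y=Y^\top:\ 0\preceq Y\preceq I,\ \operatorname{tr}Y=k\}.$$
Ky Fan's principle states that $\min_{Y\in\mathcal F_k}\operatorname{tr}(HY)$ is the sum of the $k$ smallest eigenvalues of the symmetric matrix $H$. For $Y\succeq0$ and $\mu\ge0$, define
$$d_Y(u,v):=\|Y^{1/2}(e_u-e_v)\|,\qquad\Phi_\mu(Y):=\sum_{u<v}w_{uv}\sqrt{\mu^2+d_Y(u,v)^2},$$
and put $\gamma_k:=\min_{\mathcal F_k}\Phi_0$. Since $d_Y(u,v)^2$ is linear in $Y$, the function $\Phi_\mu$ is concave.

**Lemma 2.4.** For $Y\in\mathcal F_k$, the pseudometric $d=d_Y$ satisfies
$$\sum_vd(v,C)^2\ge k-|C|\qquad\text{for all nonempty }C\subseteq\mathcal V.\tag{2.3}$$
Moreover, $w_{\min}/\sqrt N\le\gamma_{p+1}\le\nu_p$.

*Proof.* Let $Q$ project onto the span of the vectors $Y^{1/2}e_c$, $c\in C$. The sum in (2.3) is at least
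$$\sum_v\|(I-Q)Y^{1/2}e_v\|^2=k-\operatorname{tr}(QY)\ge k-|C|.$$
Taking $k=p+1$ and $|C|=1$ gives two vertices at distance at least $N^{-1/2}$. A path joining them yields the lower bound on $\gamma_{p+1}$.

For the upper bound, take $Y=ZZ^\top+\mathbf 1\mathbf 1^\top/N$ with $Z$ optimal. Then $d_Y(u,v)\le\|Z^\top(e_u-e_v)\|_1$. ∎

## 3. A smoothing algorithm for solving problem (1.1)

We first show that the relaxation can be rounded with constant loss. We then approximate (2.2), and combine the two procedures into an algorithm.

### 3.1. Rounding to disjoint sets

**Proposition 3.1.** Let $k$ be a positive integer and let $d$ be any pseudometric satisfying (2.3). In polynomial time one can find $k$ disjoint nonempty sets with $\sum_i\phi(S_i)\le3000\langle w,d\rangle$.

*Proof.* Put $\operatorname{vol}(A):=\sum_{u\in A}\sum_vw_{uv}d(u,v)$. This set function is additive, and $\operatorname{vol}(\mathcal V)=2\langle w,d\rangle$. By Lemma 2.1(i), every nonzero 1-Lipschitz function $g\ge0$ has a nonempty level set $S$ with
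$$\phi(S)\le\operatorname{vol}(\operatorname{supp}g)/\|g\|.\tag{3.1}$$

*Step 1: primary sets.* Let $\rho(v):=\min\{r>0:r^2|B(v,r)|\ge1/900\}$. Scan the vertices in nondecreasing order of $\rho$. Accept $v$ if $d(v,c)>8\rho(v)$ for all previously accepted $c$. Let $C$ be the accepted set and $m=|C|$. Then
$$d(c,c')>8\max\{\rho(c),\rho(c')\}\qquad(c\ne c'\in C),\tag{3.2}$$
and for each $v$ there is $c\in C$ with $\rho(c)\le\rho(v)$ and $d(v,c)\le8\rho(v)$.

The functions $(2\rho(c)-d(\cdot,c))_+$ have disjoint supports and norms at least $1/30$. By (3.1), they give disjoint sets $S_c\subseteq B(c,2\rho(c))$ with
$$\sum_{c\in C}\phi(S_c)\le60\langle w,d\rangle.\tag{3.3}$$
We are done if $m\ge k$, so assume $m<k$.

Choose $a_c\in S_c$ minimizing $\sum_{v\in S_c}d(v,a_c)$. Set $\delta(v):=\min_cd(v,a_c)$ and $R(v):=\delta(v)/20$. We have $\delta(v)\le10\rho(v)$, so $R(v)<\rho(v)$. Together with (2.3), this gives
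$$R(v)^2|B(v,R(v))|<\frac1{900},\qquad\sum_v\delta(v)^2\ge k-m.\tag{3.4}$$

*Step 2: secondary sets.* For each $v$ with $\delta(v)>0$, let $r(v)$ be the first term $r$ of the sequence $R(v),R(v)/4,R(v)/16,\dots$ for which $|B(v,r/4)|\ge|B(v,r)|/16$. At most $\log_{16}N$ terms are skipped. With $n(v):=|B(v,r(v))|$, we obtain
$$n(v)\le\frac{r(v)^2}{R(v)^2}|B(v,R(v))|\le\frac{r(v)^2}{900R(v)^4}.\tag{3.5}$$

Scan these vertices in nonincreasing order of $r$. Accept $q$ if $d(q,q')>r(q')$ for all previously accepted $q'$. The accepted balls $B(q,r(q))$ cover $\{\delta>0\}$. The functions $g_q:=(r(q)/2-d(\cdot,q))_+$ have disjoint supports, and
$$\|g_q\|\ge\frac{r(q)}4\sqrt{|B(q,r(q)/4)|}\ge\frac{r(q)\sqrt{n(q)}}{16}.$$
Let $S'_q$ be the level set of $g_q$ given by (3.1), and put
$$\pi_q:=2\sum_{v\in B(q,r(q))}\delta(v)^2.$$
On this ball $\delta\le21R(q)$, so $\pi_q\le882R(q)^2n(q)$. It follows from (3.4) and (3.5) that
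$$\pi_q\le1,\qquad\pi_q\le\frac{882}{30}r(q)\sqrt{n(q)}\le471\|g_q\|,\qquad\sum_q\pi_q\ge2(k-m).$$

In particular, there are at least $2(k-m)$ sets $S'_q$. Call the $2(k-m)$ sets with least $\phi$ *secondary*. Since the $\pi_q$ lie in $[0,1]$ and sum to at least $2(k-m)$, their total $\phi$ is at most
$$\sum_q\pi_q\phi(S'_q)\le471\operatorname{vol}(\mathcal V)=942\langle w,d\rangle.\tag{3.6}$$

*Step 3: intersections.* Suppose $u\in S'_q\cap S_c$. Write $R=R(q)$ and $D=d(u,a_c)$. The set $S'_q$ has diameter at most $R$, and
$$19R\le D\le4\rho(c).$$
If $S'_q$ also met $S_{c'}$, then $d(c,c')\le2\rho(c)+R+2\rho(c')$, contrary to (3.2). So $S'_q$ meets only one primary set.

Replacing $a_c$ by $u$ shortens the distance to each point of $S_c\cap S'_q$ by at least $D-2R\ge D/2$. It lengthens every other distance by at most $D$. The minimality of $a_c$ therefore implies $|S_c\cap S'_q|\le\frac23|S_c|$.

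Let $A$ be the larger of $S_c,S'_q$, and let $A'$ be the other. Then $|A\setminus A'|\ge|A|/3\ge|A'|/3$. Since $w(\partial(A\setminus A'))\le w(\partial A)+w(\partial A')$, we get
$$\phi(A\setminus A')\le\sqrt3\,\big(\phi(A)+\phi(A')\big).\tag{3.7}$$

*Step 4: the final family.* Keep each secondary set that meets no primary set. For $c\in C$, let $n_c$ be the number of secondary sets meeting $S_c$.

- If $n_c=0$, keep $S_c$.
- If $n_c=1$, keep the sets $A'$ and $A\setminus A'$ from Step 3.
- If $n_c\ge2$, keep these secondary sets and discard $S_c$.

The retained sets are disjoint. Each $c$ contributes at least $1+n_c/2$ sets, so there are at least $m+(k-m)=k$ in all. By (3.3), (3.6) and (3.7), their total $\phi$ is at most $(1+\sqrt3)\,1002\langle w,d\rangle\le3000\langle w,d\rangle$. ∎

Lemmas 2.2 and 2.4 and Proposition 3.1 immediately give a higher-order Cheeger inequality for (1.1).

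**Theorem 3.2.** For every connected graph and every $1\le p\le N-1$,
$$\gamma_{p+1}\le\nu_p\le7h_{p+1}\le21000\,\gamma_{p+1}.$$

### 3.2. Finding a correction set

The factor $\sqrt{|A|}$ in (2.2) favors small sets. The following lemma uses this gain to avoid the logarithmic loss of general metric embeddings.

**Lemma 3.3.** Let $d$ be a pseudometric on a finite set $\Omega$, and let $1\le s<|\Omega|$. In polynomial time one can construct a family $\mathcal H$ of nonnegative functions, each supported on at most $s$ points, with the following properties.

(i) For all $u,v$,
$$\sum_{g\in\mathcal H}\sqrt{|\operatorname{supp}g|}\;|g(u)-g(v)|\le6400\sqrt s\,d(u,v).$$

(ii) Suppose $R>0$ and the open ball of radius $R$ about $u$ has at most $s$ points. Then some $g\in\mathcal H$ satisfies $g(u)-g(v)\ge R/8$ for all $v$ with $d(u,v)\ge R$.

*Proof.* For $j\ge0$, set
$$m_j:=s\,1600^{-j},\qquad\rho_j(v):=\min\{r\ge0:|B(v,r)|>m_j\}.$$
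The function $\rho_j$ is 1-Lipschitz and vanishes when $m_j<1$. The open ball of radius $\rho_j(v)$ about $v$ has at most $m_j$ points.

For each $j$ with $m_j\ge1$, scan $\Omega$ in nondecreasing order of $\rho_{j+1}$. Accept $c$ if $B(c,\rho_{j+1}(c))$ is disjoint from the balls previously accepted at this level. For every accepted $c$ with $\rho_{j+1}(c)\le\rho_j(c)/4$, include in $\mathcal H$ the function
$$g_{j,c}:=20^j\big(\rho_j(c)/4-d(\cdot,c)\big)_+.$$
Its support has at most $m_j$ points.

We first prove (i). If $g_{j,c}(v)>0$, then $\rho_j(v)>3\rho_j(c)/4$, and all points of $B(c,\rho_{j+1}(c))$ are within $\rho_j(c)/2$ of $v$. These balls are disjoint, each has more than $m_{j+1}$ points, and all lie in the open ball of radius $\rho_j(v)$ about $v$. So at most $1600$ functions of level $j$ are nonzero at any point. The sum in (i) is thus at most
$$\sum_{j\ge0}3200\cdot\sqrt s\,40^{-j}\cdot20^j\,d(u,v)=6400\sqrt s\,d(u,v).$$

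Next we prove (ii). The hypothesis gives $\rho_0(u)\ge R$. Take the largest $j$ with $\rho_j(u)\ge R\,20^{-j}$, and put $r=R\,20^{-j}$. Then $m_j\ge1$ and $\rho_{j+1}(u)<r/20$. By the scanning order, some accepted $c$ satisfies $\rho_{j+1}(c)<r/20$ and $d(u,c)\le r/10$. Hence $\rho_j(c)\ge9r/10$, so $g=g_{j,c}$ belongs to $\mathcal H$, and
$$g(u)\ge20^j(9r/40-r/10)=R/8.$$
If $d(u,v)\ge R$, then either $g(v)=0$, or $g(u)-g(v)=20^j(d(v,c)-d(u,c))\ge4R/5$. ∎

**Proposition 3.4.** Let $C_1:=4\cdot10^5$. In polynomial time one can find a nonempty proper set whose ratio in (2.2) is at least $\Theta(a,b)/C_1$.

*Proof.* We may assume $\Theta:=\Theta(a,b)>0$. For each integer $1\le n\le N/2$, maximize $\langle b,d\rangle$ over pseudometrics $d$ and vectors $y\ge0$ subject to
$$\langle a,d\rangle\le1,\qquad d(u,v)\le y_u+y_v,\qquad\sum_v\big(y_u-d(u,v)\big)_+\le ny_u.$$
With auxiliary variables this is a linear program. Its value is finite because $a$ is connected. Apply Lemma 3.3 to an optimal $d$ with $s=3n/2$. Return the best nonempty level set among all functions obtained for all $n$.

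A maximizer $A$ of (2.2) has $|A|\le N/2$. Consider $n=|A|$. The choice $y=\mathbf 1_A/a(\partial A)$, $d(u,v)=|y_u-y_v|$ is feasible, so the optimal value is at least $\Theta\sqrt n$.

For the optimal solution, take a pair with $d(u,v)>0$, ordered so that $y_u\ge d(u,v)/2$. Let $R=d(u,v)/6$. Each point of $B(u,R)$ contributes at least $2y_u/3$ to the last constraint, so $|B(u,R)|\le s$. By Lemma 3.3(ii), some $g$ satisfies $g(u)-g(v)\ge d(u,v)/48$. Therefore
$$\sum_gT_b(g)\ge\frac{\Theta\sqrt n}{48},\qquad\sum_g\sqrt{|\operatorname{supp}g|}\;T_a(g)\le6400\sqrt{3n/2}.$$
By (2.1), some level set has ratio at least $\Theta/(48\cdot6400\sqrt{3/2})\ge\Theta/C_1$. ∎

### 3.3. The algorithm

Fix
$$k:=p+1,\qquad\mu:=\frac{w_{\min}}{2W\sqrt N},\qquad\Gamma:=512C_1.$$
At $Y\in\mathcal F_k$, the gradient of $\Phi_\mu$ is $\Delta/2$, where $\Delta$ is the Laplacian with weights $w_{uv}/\sqrt{\mu^2+d_Y(u,v)^2}$. Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ be its eigenvalues, with orthonormal eigenvectors $q_i$. Put
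$$P:=\sum_{i\le k}q_iq_i^\top,\qquad\sigma:=\sum_{i\le k}\lambda_i,\qquad K:=\lambda_k\Delta(\lambda_kI+\Delta)^{-1}.\tag{3.8}$$
We have $K\mathbf 1=0$ and $K=\lambda_kI-\lambda_k^2(\lambda_kI+\Delta)^{-1}$. The inverse is entrywise nonnegative, since $\lambda_kI+\Delta$ is a nonsingular M-matrix. Thus $K=L_b$ for nonnegative weights $b$.

Given $x=\chi_A$, we have $Px\ne0$, because $q_1$ is constant. Let $\xi:=Px/\|Px\|$ and $t:=1-\|Px\|^2$. The *correction* of $P$ by $A$ is
$$\bar Y:=Y_0+\Big(\frac12+\frac t4\Big)xx^\top,\qquad Y_0:=P-\frac12\xi\xi^\top-\frac t4q_kq_k^\top.\tag{3.9}$$

**Algorithm 1 (smoothing with cut correction).** Start from any $Y\in\mathcal F_k$.

1. Set $F=\Phi_\mu(Y)$ and $\eta=F/(\Gamma N^3)$. Compute $P$ and $K=L_b$ by (3.8).
2. Set $a_{uv}=w_{uv}+\eta$ for all $u\ne v$. Obtain $A$ from Proposition 3.4 for $(a,b)$, and compute $\bar Y$ by (3.9).
3. If $\min\{\Phi_\mu(P),\Phi_\mu(\bar Y)\}\le F-\eta$, replace $Y$ by the better of these two matrices and go to step 1.
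4. Otherwise apply Proposition 3.1 to $d_Y$, then apply Lemma 2.2, and return the resulting $Z$.

## 4. Global analysis of the proposed algorithms

### 4.1. A constant ratio for every $p$

We begin with the effect of one iteration.

**Lemma 4.1.** In each iteration, $\bar Y\in\mathcal F_k$ and
$$\Phi_\mu(P)\le\frac34F+\frac\sigma2,\qquad\Phi_\mu(\bar Y)\le F-\frac18x^\top Kx+T(x).$$

*Proof.* The unit vectors $\xi$ and $q_k$ lie in the range of $P$. Hence $Y_0\succeq0$, and so $\bar Y\succeq0$. Clearly $\operatorname{tr}\bar Y=k$. Writing $x=(I-P)x+\sqrt{1-t}\,\xi$ and applying the Cauchy–Schwarz inequality gives
$$xx^\top\preceq(2-t)\big(I-P+\tfrac12\xi\xi^\top\big).$$
Since $(\frac12+\frac t4)(2-t)\le1$, we obtain $\bar Y\preceq I$.

By concavity,
$$\Phi_\mu(Y')\le F+\tfrac12\operatorname{tr}\big(\Delta(Y'-Y)\big)\qquad\text{for all }Y'\succeq0.\tag{4.1}$$
Lemma 2.4 gives $\mu W\le F/2$, so $\operatorname{tr}(\Delta Y)\ge F-\mu W\ge F/2$. Taking $Y'=P$ in (4.1) proves the first estimate.

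Ky Fan's principle gives $\operatorname{tr}(\Delta Y)\ge\operatorname{tr}(\Delta P)$. Taking $Y'=Y_0$ therefore yields
$$\Phi_\mu(Y_0)\le F-\tfrac14\xi^\top\Delta\xi-\tfrac18t\lambda_k.$$
The matrix $K$ commutes with $P$ and satisfies $K\preceq\Delta$ and $K\preceq\lambda_kI$. Thus $x^\top Kx\le\xi^\top\Delta\xi+t\lambda_k$. Finally, $\Phi_\mu(\bar Y)\le\Phi_\mu(Y_0)+T(x)$ by subadditivity of the square root. These three inequalities give the second estimate. ∎

When neither candidate makes enough progress, $K$ certifies a lower bound on the variation of every signal.

**Proposition 4.2.** Algorithm 1 stops after $O(N^3\log(NW/w_{\min}))$ iterations. In its last iteration,
$$\sigma>F/4,\qquad z^\top Kz\le32C_1\|z\|T_a(z)\quad\text{for all }z\in\mathbb R^N.\tag{4.2}$$

*Proof.* We always have $w_{\min}/\sqrt N\le F\le(\mu+\sqrt2)W\le2W$. Each repetition multiplies $F$ by at most $1-1/(\Gamma N^3)$. This bounds the number of iterations.

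If $\sigma\le F/4$, Lemma 4.1 gives $\Phi_\mu(P)\le7F/8\le F-\eta$, and the algorithm continues. Next,
$$T_a(x)-T(x)=\eta\sqrt{|A|}\,(N-|A|)\ge\eta.$$
So if $x^\top Kx\ge8T_a(x)$, then $\Phi_\mu(\bar Y)\le F-\eta$, and again the algorithm continues.

In the last iteration we thus have $x^\top Kx/T_a(x)<8$. This quotient is the ratio of $A$ in (2.2). Proposition 3.4 implies $\Theta(a,b)<8C_1$, and Lemma 2.1(ii) gives (4.2). ∎

We can now prove the first main result.

**Theorem 4.3.** For every connected graph and every $1\le p\le N-1$, Algorithm 1 runs in polynomial time and returns a feasible point of (1.1) of value at most $C_0\nu_p$, where $C_0:=21000\,\Gamma$. In its last iteration,
$$\nu_p/21000\le F\le\Gamma\nu_p.$$

*Proof.* Let $z_1,\dots,z_p$ be optimal for (1.1). The $k$ smallest eigenvalues of $K$ are $\lambda_k\lambda_i/(\lambda_k+\lambda_i)\ge\lambda_i/2$, $i\le k$. Ky Fan's principle, applied to the projector onto the span of $\mathbf 1,z_1,\dots,z_p$, gives
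$$\sum_jz_j^\top Kz_j\ge\sigma/2.$$
Every unit vector satisfies $T_a(z)\le T(z)+\eta N^{3/2}$. Hence (4.2) yields
$$\frac F8\le32C_1\big(\nu_p+\eta N^{5/2}\big)\le\frac\Gamma{16}\nu_p+\frac F{16}.$$
So $F\le\Gamma\nu_p$. By Proposition 3.1 and Lemma 2.2, the output is feasible and has value at most $21000\,\Phi_0(Y)\le21000F$. This proves the remaining bounds. ∎

### 4.2. An approximation scheme for fixed $p$

We use (4.2) to list, up to a small Euclidean error, all unit signals of variation at most $\nu_p$. The next two lemmas concern a function of the form
$$\mathcal N(x)=\sum_{u<v}\omega_{uv}|x_u-x_v|+\sum_v\tau_v|x_v|,\qquad\omega,\tau\ge0,$$
which is assumed to satisfy
$$\|x\|\le\mathcal N(x)\qquad\text{for all }x.\tag{4.3}$$

**Lemma 4.4.** Let $C_2:=51200$ and $1\le s\le N$. By linear programming one can find $M\in\mathbb R^{N\times N}$, with entries in $[0,1/s]$ and row sums at most one, such that
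$$\|x-Mx\|_1\le C_2\sqrt s\,\mathcal N(x)\qquad\text{for all }x.$$

*Proof.* Add a vertex $o$ with weights $\omega_{vo}=\tau_v$, and let $\Omega=\mathcal V\cup\{o\}$. Then $\mathcal N(x)=T_\omega(x)$ when $x$ is extended by $x_o=0$. Let $\mathcal M$ be the polytope of nonnegative arrays $(M_{uv})_{u\in\mathcal V,\,v\in\Omega}$ with row sums one and with $M_{uv}\le1/s$ for $v\ne o$. We claim that some $M\in\mathcal M$ satisfies
$$\sum_{u,v}M_{uv}d(u,v)\le C_2\sqrt s\,\langle\omega,d\rangle\tag{4.4}$$
for every pseudometric $d$ on $\Omega$.

First fix $d$. Let $R_u$ be the largest $R\le d(u,o)$ for which the open ball of radius $R$ about $u$ has at most $s$ points. If $R_u=d(u,o)$, concentrate row $u$ on $o$. Otherwise $B(u,R_u)$ has more than $s$ points, and we spread row $u$ uniformly over it. For this array, the left side of (4.4) is at most $\sum_uR_u$.

Take $\mathcal H$ from Lemma 3.3, and put $\tilde g=(g-g(o))_+$. Item (ii) gives $R_u\le8\sum_g\tilde g(u)$. By (4.3),
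$$\|\tilde g\|_1\le\sqrt{|\operatorname{supp}g|}\;\mathcal N(\tilde g)\le\sqrt{|\operatorname{supp}g|}\;T_\omega(g).$$
Summing over $g$ and using item (i) proves (4.4) for the given $d$.

The minimax theorem, applied to $\mathcal M$ and the polytope of pseudometrics bounded by one, now gives a single $M$ for all $d$. The cone of pseudometrics is defined by $O(N^3)$ inequalities. By Farkas' lemma, finding such an $M$ is a linear feasibility problem of polynomial size.

Finally, apply (4.4) to $d(u,v)=|x_u-x_v|$ and delete the column $o$. ∎

**Lemma 4.5.** For $0<\varepsilon<1$, one can compute in $N^{O(\varepsilon^{-8})}$ operations a list containing a point within $4\varepsilon$ of every $x$ with $\mathcal N(x)\le1$.

*Proof.* For nonempty $A$, put $\beta=\mathcal N(\mathbf 1_A)\ge\sqrt{|A|}$ and $y_A=\mathbf 1_A/\beta$. Then $\|y_A\|\le1$. We first approximate these vectors. Let $\delta=\varepsilon^2/C_2$ and $s=\delta^2|A|$.

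There are only $N^{O(\varepsilon^{-4})}$ sets with $s<1$. We list the lines spanned by their indicators.

If $s\ge1$, take $M$ from Lemma 4.4. At most $N$ values of $s$ occur. The vector $f=M\mathbf 1_A$ has entries in $[0,1]$, so
$$\|\mathbf 1_A-f\|^2\le\|\mathbf 1_A-f\|_1\le C_2\delta\sqrt{|A|}\,\beta\le\varepsilon^2\beta^2,\qquad\|f\|_1\le2\beta^2.$$
Draw $v_1,\dots,v_n$ independently and uniformly from $A$, where $n=\lceil2/(\delta\varepsilon)^2\rceil$. The vector $\hat f=\frac{|A|}n\sum_iMe_{v_i}$ has mean $f$, and
$$\mathbb E\|\hat f-f\|^2\le\frac{|A|}n\sum_{v\in A}\|Me_v\|^2\le\frac{|A|}{ns}\|f\|_1\le\varepsilon^2\beta^2.$$
Thus $y_A$ is within $2\varepsilon$ of the span of some sum of $n$ columns of $M$. We list the spans of all such sums, for all $s$.

On each listed line, take the points whose norm is an integer multiple of $\varepsilon$ and at most one. This gives a list $\mathcal L_0$ of size $N^{O(\varepsilon^{-6})}$. It contains $0$ and a point within $3\varepsilon$ of each $\pm y_A$.

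By (2.1), applied to $x^+$ and $x^-$, every $x$ with $\mathcal N(x)\le1$ is a convex combination of $0$ and the vectors $\pm y_A$. Sampling from this combination shows that $x$ is within $\varepsilon$ of an average of $\lceil\varepsilon^{-2}\rceil$ of these vectors. It therefore suffices to list all averages of $\lceil\varepsilon^{-2}\rceil$ members of $\mathcal L_0$. The construction is deterministic, since sampling was used only to prove existence. ∎

**Proposition 4.6.** Let $0<\delta<1$. After running Algorithm 1, one can compute in $N^{O((p/\delta)^8)}$ operations a list $\mathcal L$ containing a point within $\delta$ of every unit vector $z$ with $T(z)\le\nu_p$.

*Proof.* Use the quantities of the last iteration. We have $\lambda_k\ge\sigma/k>F/(4k)$ and $K\succeq\frac{\lambda_k}2(I-P)$. By (4.2), every $z$ satisfies
$$\|z\|\big(\|z\|-\|Pz\|\big)\le\|z\|^2-\|Pz\|^2\le\frac{256C_1k}F\|z\|T_a(z).$$
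Hence (4.3) holds for
$$\mathcal N(z):=\frac{256C_1k}FT_a(z)+\sum_v\|Pe_v\|\,|z_v|.$$
Now let $\|z\|=1$ and $T(z)\le\nu_p$. Theorem 4.3 gives $T_a(z)\le21001F$. The last sum is at most $\sqrt k$, because $\sum_v\|Pe_v\|^2=k$. Thus $\mathcal N(z)\le C_3p$ for an absolute constant $C_3\ge1$. Apply Lemma 4.5 with $\varepsilon=\delta/(4C_3p)$, and multiply the list by $C_3p$. ∎

This leads to the second main result.

**Theorem 4.7.** Let $0<\varepsilon<1$. After running Algorithm 1, a further $N^{\operatorname{poly}(p/\varepsilon)}$ operations suffice to find

(i) a feasible point of (1.1) of value at most $(1+\varepsilon)\nu_p$;

(ii) for any given $U\in\mathbb R^{N\times p}$, a feasible point of (1.2) whose value is at most $1+\varepsilon$ times the minimum.

*Proof.* (i) Let $\hat\nu\in[\nu_p,C_0\nu_p]$ be the value returned by Algorithm 1, and take $\mathcal L$ from Proposition 4.6. For each $y\in\mathcal L$, compute the proximal point
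$$x(y):=\arg\min\Big\{T(x)+\frac{\hat\nu}\delta\|x-y\|^2:\ \mathbf 1^\top x=0\Big\}.$$
Orthonormalize every linearly independent $p$-tuple of these points by $X\mapsto X(X^\top X)^{-1/2}$, and return the best result.

Let $z_1,\dots,z_p$ be optimal. Choose $y_j\in\mathcal L$ within $\delta$ of $z_j$, and set $x_j=x(y_j)$. Comparison with $z_j$ in the proximal problem gives
$$T(x_j)\le T(z_j)+\delta\hat\nu,\qquad\|x_j-y_j\|^2\le2\delta.$$
Hence $\|x_j-z_j\|\le3\sqrt\delta$, and all entries of $X^\top X-I$ have absolute value at most $15\sqrt\delta$. By Lemma 2.3, the returned value is at most
$$(1-15p\sqrt\delta)^{-1/2}(1+C_0p\delta)\,\nu_p.$$
Take $\delta=c(\varepsilon/p)^2$ with a sufficiently small absolute constant $c$.

(ii) The span of $\mathbf 1,z_1,\dots,z_p$ has dimension $p+1$, so it contains a feasible vector for (1.2). Every unit vector in this span has variation at most $\nu_p$. A minimizer $z$ of (1.2) is therefore within $\delta$ of some $y\in\mathcal L$.

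For this $y$, let $x$ solve the linear program $\min\{T(x):U^\top x=0,\ y^\top x=1\}$. Comparison with $z/(y^\top z)$ gives $T(x)\le T(z)/(1-\delta)$, while $\|x\|\ge1/(1+\delta)$. So $x/\|x\|$ has the required value when $\delta=\varepsilon/3$. It remains to try all $y\in\mathcal L$ and keep the best result. ∎

## 5. Hardness results and examples

### 5.1. Limits of approximation

We use two published results. Computing the minimum bisection of an unweighted graph is NP-hard [21]. Approximating the independence number of a cubic graph within some constant factor greater than one is NP-hard [22].

**Theorem 5.1.** Computing $\nu_1$ is NP-hard for polynomially bounded integer weights. Unless $\mathrm P=\mathrm{NP}$, it has no fully polynomial approximation scheme.

*Proof.* For a feasible $z$, apply (2.1) to $g=z-(\min_vz_v)\mathbf 1$. Since $1=\|\Pi g\|\le\int\|\Pi\mathbf 1_{S_t}\|\,dt$, some normalized centered indicator is at least as good as $z$. Thus
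$$\nu_1^2=\min_{\emptyset\ne A\subsetneq\mathcal V}\psi(A),\qquad\psi(A):=\frac{N\,w(\partial A)^2}{|A|(N-|A|)}.$$

Let $H$ be an unweighted graph with an even number $n$ of vertices. Add two stars with $n^2$ vertices each, so that $N=2n^2+n$, and put $m=nN^2$. Give the star edges weight $mN$. Join every vertex of $H$ to both star centers with weight $m$.

If $A$ splits a star, or if $A$ or its complement lies in $H$, then $\psi(A)\ge4m^2$. Every other $A$ consists of one star and $n/2+t$ vertices of $H$. If it cuts $c\le n^2$ edges of $H$, then
$$\psi(A)=\frac{4N(mn+c)^2}{N^2-4t^2}.$$
Let $\psi_0:=4m^2n^2(1+4N^{-2})/N$, which is less than $4m^2$. For $t\ne0$ we have $\psi(A)\ge\psi_0$. For $t=0$ we have $\psi(A)<\psi_0$, because $c/(mn)\le N^{-2}$.

Consequently $\nu_1=2(mn+c^*)/\sqrt N$, where $c^*$ is the minimum bisection of $H$. An inverse-polynomial relative error determines $c^*$. ∎

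**Theorem 5.2.** There is $\varepsilon_0>0$ such that, with $p$ part of the input, approximating $\nu_p$ within $1+\varepsilon_0$ is NP-hard.

*Proof.* Let $H_0$ be a cubic graph. Subdivide each edge by $30$ new vertices to obtain $H_1$, whose girth is at least $93$. Subdividing an edge twice raises the independence number by one. Since $\alpha(H_0)\ge|V(H_0)|/4$,
$$\alpha:=\alpha(H_1)=\alpha(H_0)+15|E(H_0)|\le91\alpha(H_0).$$
So $\alpha$ is also NP-hard to approximate within some constant factor greater than one.

Attach a pendant edge to each vertex of degree two. Call the result $H$, and put $n=|E(H)|$. The three edges of $H$ at a vertex of $H_1$ form a *claw*. The largest number of pairwise disjoint claws is $\alpha$.

The vertices of $\mathcal G$ are the elements of $E(H)$ together with a star on $n^2$ vertices. The star has center $o$ and edge weights $n$. Join two elements of $E(H)$ with weight $2$ if they share an endpoint. Join each element of $E(H)$ to $o$ with the weight that makes its total degree $9$. This weight is at least one.

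*Values of sets.* For $A\subseteq E(H)$ we have $w(\partial A)=9|A|-4\iota(A)$, where $\iota(A)$ counts adjacent pairs in $A$. A claw has $\phi=\theta:=5\sqrt3$. We claim that every other nonempty $A\subseteq E(H)$ has $\phi(A)\ge9$.

If $|A|\ge81$, this follows from $w(\partial A)\ge|A|$. Otherwise $A$ is a forest of maximum degree at most three. Summing over its vertices,
$$\iota(A)=\sum_v\binom{\deg_Av}2\le\frac32\sum_v(\deg_Av-1)\le\frac32(|A|-1).$$
So $w(\partial A)\ge3|A|+6$, which is at least $9\sqrt{|A|}$ unless $|A|\in\{2,3\}$. Sets of size two have $w(\partial A)\ge14$, and sets of size three other than claws have $w(\partial A)\ge19$. This proves the claim.

*Upper bound.* For $p\le\alpha$, take $p$ disjoint claws and the corresponding vectors $\Pi\chi_A$. Their Gram matrix is $I-\frac3N\mathbf 1\mathbf 1^\top$, and $3p/N\le1/n$. By Lemma 2.3, as $n\to\infty$,
$$\nu_p\le(\theta+o(1))\,p\qquad(p\le\alpha).\tag{5.1}$$

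*Lower bound.* Let $z\perp\mathbf 1$ be a unit vector with $T(z)\le9$. Write $z-z_o\mathbf 1=x+x'$, with $x$ supported on $E(H)$ and $x'$ on the star. Then $\|x\|_1\le T(x)\le T(z)$ and $\|x'\|_1\le9/n$. Since $z=\Pi(x+x')$ and $N\ge n^2$, we get $\|z-x\|\le18/n$.

The level sets of $x^+$ are nested, so at most one of them is a claw. The same holds for $x^-$. By (2.1),
$$x=s\chi_A-s'\chi_{A'}+x'',\qquad\|x''\|\le r,\qquad T(x)\ge\theta(s+s')+9r.$$
Here $A,A'$ are disjoint claws, $s,s'\ge0$, and $r$ is the integral of $\sqrt{|S_t|}$ over the remaining level sets. A missing claw is given coefficient zero.

After changing the sign of $z$ if necessary, $s\ge s'$. Then $\|x\|\le s+s'/2+r$. As $9-\theta>1/3$, we obtain
$$T(z)\ge\theta\|x\|+(s'+r)/3.$$
In particular, $T(z)\ge\theta-o(1)$. If $T(z)\le\theta+1/100$ and $n$ is large, then $\|z-s\chi_A\|\le0.04$, and hence $\|z-\chi_A\|\le0.08$.

For two orthogonal vectors of this kind, the normalized indicators of their claws have inner product at most $0.16<1/3$. So the claws are disjoint. At most $\alpha$ columns of a feasible $Z$ can therefore have variation at most $\theta+1/100$, and
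$$\nu_p\ge(\theta-o(1))\,p+(p-\alpha)/100\qquad(p\ge\alpha).\tag{5.2}$$

*The reduction.* Suppose we have estimates $\nu_p\le\hat\nu_p\le(1+\varepsilon)\nu_p$ for all $p$. Let $\hat p$ be the largest $p$ with $\hat\nu_p\le(1+2\varepsilon)\theta p$. For large $n$, (5.1) and (5.2) give
$$(1-1800\varepsilon)\,\hat p\le\alpha\le\hat p.$$
For sufficiently small fixed $\varepsilon$, finding such a $\hat p$ is NP-hard. ∎

### 5.2. Examples

**The complete basis.** For $p=N-1$, a good constant ratio is elementary. Label a vertex of least weighted degree $D$ as $N$, and put
$$z_j=e_j-\frac1{N+\sqrt N}\sum_{i<N}e_i-\frac1{\sqrt N}e_N,\qquad j<N.$$
Direct calculation shows that these vectors are feasible. Two distinct rows of $Z$ have $\ell_1$ distance $2$, unless one of them is the last row, in which case the distance is $\sqrt N$. Since $\gamma_N=\sqrt2\,W$,
$$\sqrt2\,W\le\nu_{N-1}\le2W+(\sqrt N-2)D\le2W(1+N^{-1/2}).\tag{5.3}$$
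For the unit-weight path on eight vertices this basis has value $12+\sqrt8<14.83$. The six methods tested on that path in [1] report values between $18.020$ and $18.701$.

**Poor stationary points.** On the unit-weight hypercube with $N$ vertices, let $Z$ consist of the $N-1$ nonconstant normalized Walsh functions. Each column $z$ is a Laplacian eigenvector whose edge differences lie in $\{0,\pm2/\sqrt N\}$. Thus $\frac{\sqrt N}2L_wz$ is a subgradient of $T$ at $z$ and is parallel to $z$. It follows that $Z$ is a first-order stationary point in the sense of [1].

Exactly $N/2$ columns change sign across each edge, so the value of $Z$ is $\sqrt N\,W$. By (5.3), this exceeds the minimum by a factor of at least $(\frac12-o(1))\sqrt N$.

## 6. Conclusion

The graph Fourier basis problem (1.1) can be solved globally within an absolute constant for every $p$, and within $1+\varepsilon$ for fixed $p$, in polynomial time. Unless $\mathrm P=\mathrm{NP}$, the first result cannot be strengthened to an approximation scheme, and the second cannot be made fully polynomial. The optimal value is characterized, up to absolute constants, by $p+1$ disjoint cuts.

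These are complexity results. We have not optimized $C_0$, which is about $4\cdot10^{12}$, and we make no claim about practical speed. The proofs do not cover directed graphs with unequal in-degrees and out-degrees, and the hardness results do not settle the particular case $p=N-1$.
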